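# Nearly tight bounds on the fragmentations saved without spare bins in Bin Packing Problems with Item Fragmentation

Claude

*Autonomous unpublished manuscript*

**Abstract** When items can be split among bins, Next-Fit packs them into any $m$ bins of sufficient total capacity with at most $m-1$ fragmentations. We study how much can be saved on this bound when no bin may be added or enlarged, and all weights and capacities are integers not exceeding $C$. Suppose that the column generation relaxation of the chain formulation uses $m-\kappa$ fragmentations. We prove that the same, possibly heterogeneous, bins then admit a packing with at most $m-\Omega(\kappa/(\log C\log\log C))$ fragmentations, and we find one in randomized pseudo-polynomial time. The logarithmic loss is necessary up to powers of $\log\log C$, already for identical bins. This holds unconditionally for the relaxation, and it holds for every pseudo-polynomial algorithm unless NP has randomized subexponential algorithms. For every $\varepsilon>0$, it is also strongly NP-hard to distinguish instances needing no fragmentation from instances needing at least $(1-\varepsilon)m$.

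**Keywords** Bin Packing · Item Fragmentation · Variable Cost and Size · Integrality Gap · Zero-Sum Partition

## 1 Introduction

The *Bin Packing Problem (BPP)* asks to distribute weighted items among bins without overloading any of them. In the *BPP with Item Fragmentation (BPPIF)* an item may be cut into pieces that go to different bins, as happens to messages sent over several channels, and the cuts are a scarce resource. The problem is NP-hard [12]. On the other hand, *Next-Fit with Item Fragmentation (NF$_f$)* [13] fills the bins one after the other and never makes more than $m-1$ cuts on $m$ bins.

Casazza and Ceselli [5] solve BPPIFs exactly by assigning whole items to *chains*, which are groups of bins sharing their capacity. Casazza [4] extends this approach to the *Variable Cost and Size BPPIF (VCSBF)* and obtains very accurate bounds from its column generation relaxation. Since $m$ bins arranged in $k$ chains need at most $m-k$ fragmentations, each chain after the first saves one fragmentation on the NF$_f$ bound. Two questions arise. How many of the chains promised by the relaxation really exist? How many can be found in pseudo-polynomial time, the time that the method already spends on pricing?

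The known guarantees do not answer these questions. The asymptotic and dual schemes of [16] use additional bins or additional capacity. The approximation algorithms of [10] count all fragments, uncut items included. So does the $(6/5+\varepsilon)$-approximation of [6], which covers heterogeneous bins and comes with a proof of APX-hardness. NF$_f$ itself attains that ratio when there are at least $5m$ items. If total weight and total capacity coincide, maximizing the number of chains is the Maximum Zero-Sum Partition problem, whose hardness and parameterized complexity are studied in [8]. We know of no earlier guarantee for it that is polylogarithmic in the size of the numbers.

For the classical BPP, the relaxation can be rounded with $O(\log m)$ additional bins [9], and no constant number suffices [14,7,17]. The first result says nothing when the bins are fixed. The others yield at most a logarithmic lower bound on the number of fragmentations.

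We answer both questions up to powers of $\log\log C$, where $C$ bounds the integer weights and capacities:

- if the relaxation uses $m-\kappa$ fragmentations on a set of $m$ bins, these bins admit a packing with $\Omega(\kappa/(\log C\log\log C))$ chains (Theorem 2);
- a randomized pseudo-polynomial algorithm attains this bound, and it can also select the bins without increasing their cost (Theorem 3);
- there are instances with $m=\Omega(\log C/\log\log C)$ identical bins on which the relaxation uses no fragmentation, while every packing needs at least $m-6$ (Theorem 4);
- even when a packing without fragmentations exists, no pseudo-polynomial algorithm guarantees a constant fraction of the $m$ chains unless P = NP, and none loses only a factor $o(\log C/(\log\log C)^2)$ unless NP has randomized subexponential algorithms (Theorem 5).

Our upper bound views a chain as a directed cycle whose arcs carry distinct labels. Such *rainbow* cycles were found in undirected graphs of nearly logarithmic degree by Alon, Bucić, Sauermann, Zakharov and Zamir [1]. Lin [11] gave a short proof of their theorem through the Margulis–Russo formula. We adapt their method to directed graphs, where a large degree does not force any cycle, and we use the fractional solution in place of the degree condition.

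Section 2 sets up the models. Section 3 bounds the gap of the extended formulation, and Section 4 describes the algorithm. Section 5 contains the negative results, and Section 6 concludes.

## 2 Modeling

Let $I$ be a nonempty set of items and $B$ a set of bins, divided into classes $B_t$ according to their type $t\in T$. Item $i$ has weight $w_i$. A bin of type $t$ has capacity $q_t$ and cost $c_t\ge0$. Weights and capacities are positive integers not exceeding $C$, where $C\ge16$. Items and bins are listed individually, and an item may be larger than a bin. We write $w(\cdot)$, $q(\cdot)$ and $c(\cdot)$ for the total weight, capacity and cost of a set.

A *packing* distributes the whole weight of each item among the bins, respecting their capacities. An item placed in $j$ bins contributes $j-1$ fragmentations. The VCSBF asks for a packing with at most $\mathscr F$ fragmentations whose nonempty bins have minimum cost.

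A set $J\subseteq B$ is *admissible* if $q(J)\ge w(I)$. For such a set, $F^*(J)$ is the least number of fragmentations in a packing that uses only bins of $J$.

### 2.1 Chain formulation

A *chain* is a set of items and bins that contains at least one bin and whose weight does not exceed its capacity. Let $\nu(J)$ be the largest number of parts in a partition of $I\cup J$ into chains. The following fact underlies the models of [4,5].

**Observation 1** *For every admissible $J$ we have $F^*(J)=|J|-\nu(J)$.*

*Proof* NF$_f$ packs a chain having $j$ bins with at most $j-1$ fragmentations. Conversely, take a packing with $F$ fragmentations and join each item to the bins that hold part of it. This graph has $|I|+|J|$ vertices and $|I|+F$ edges. It therefore has at least $|J|-F$ components, and each of them is a chain. □

### 2.2 Extended formulation

A *column* $l$ consists of a vector $z^l\in\{0,1\}^I$ and a nonzero integer vector $v^l$ with $0\le v^l_t\le|B_t|$, such that $\sum_iw_iz^l_i\le\sum_tq_tv^l_t$. Let $\Gamma$ be the set of columns. For an admissible $J$ having $m_t$ bins of type $t$, define

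$$F_{LP}(J)=\min\ \sum_{l\in\Gamma}\Big(\sum_{t\in T}v^l_t-1\Big)y^l \tag{1}$$

$$\text{s.t.}\quad\sum_{l\in\Gamma}z^l_iy^l\ge1\qquad\forall i\in I \tag{2}$$

$$\sum_{l\in\Gamma}v^l_ty^l\le m_t\qquad\forall t\in T \tag{3}$$

$$y^l\ge0\qquad\forall l\in\Gamma. \tag{4}$$

The Master Problem of [4] has the same constraints with $m_t=|B_t|$. It bounds expression (1) by $\mathscr F$ and minimizes the cost. The first branching rule of [4] makes the number of selected bins of each type integer. A solution with this property identifies a set $J$ of the same cost with $F_{LP}(J)\le\mathscr F$. Thus (1)–(4) isolates the error that remains once the bins have been chosen.

We put
$$\kappa(J)=|J|-F_{LP}(J),\qquad\Lambda=\ln(4C)\cdot\ln\big(1+\ln(4C)\big).$$
Every partition into chains gives a solution of (2)–(4), so $1\le\nu(J)\le\kappa(J)$.

## 3 Rounding the extended formulation

### 3.1 Zero-sum subsets of a random sample

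Let $A$ be a finite set whose elements $e$ have nonzero integer values $a_e$ with $|a_e|\le C$. A *balanced sequence* is a nonempty sequence of elements, repetitions allowed, whose values add up to zero. A *fractional family of value $\kappa$* is a finite collection of balanced sequences with nonnegative weights of total $\kappa$, in which the weighted number of occurrences of each element is at most 1. A *$p$-sample* of $A$ contains each element independently with probability $p$.

**Theorem 1** *Suppose that $A$ has a fractional family of value $\kappa>0$, and let $0<p\le1$. Then a $p$-sample contains a nonempty subset of total value zero with probability at least $1-64\Lambda/(p\kappa)$.*

The proof uses the digraph with vertices $-2C+1,\dots,2C$ that has an arc labeled $e$ from $g$ to $g+a_e$ whenever both are vertices. It has no loops. Arcs with the same label have distinct tails and distinct heads.

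We first find a part of this digraph that expands in both directions. This type of expansion is called lopsided in [3], and the idea goes back to Seymour [15]. Our extremal choice is modeled on that of [1].

**Lemma 1** *Let $\theta=\kappa/(2\ln(4C))$. There is a set $U$ of $u\ge2$ vertices such that every nonempty $X\subseteq U$ has at least $\theta|X|\ln(u/|X|)$ arcs going to $U\setminus X$. The same bound holds for the arcs from $U\setminus X$ to $X$.*

*Proof* Reorder each sequence of the family as follows. Append a positive term when the partial sum is at most zero, and a negative term otherwise. The required term exists until the sequence is exhausted, because the terms are nonzero and add up to zero. All partial sums then lie in $[-C+1,C]$.

Each sequence now defines a closed walk from each of the $2C$ starting vertices $-C+1,\dots,C$. Give each of these walks the weight of its sequence. The total weight is $2C\kappa$. A given occurrence of $e$ in a sequence uses a given arc labeled $e$ for at most one starting vertex. Hence every arc is used with total weight at most 1.

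Let $\omega(X)$ be the weight of the walks having all their vertices in $X$. It is zero if $|X|\le1$. Among the sets with at least two vertices, choose $U$ maximizing $\omega(U)/(|U|\ln|U|)$, and call the maximum $\theta'$. The set of all $4C$ vertices shows that $\theta'\ge\theta$.

Let $X\subseteq U$ have size $x$. The claim is trivial for $x=u$, so assume $0<x<u$. The walks inside $U$ that meet both $X$ and $U\setminus X$ have weight
$$\omega(U)-\omega(X)-\omega(U\setminus X)\ \ge\ \theta'\big(u\ln u-x\ln x-(u-x)\ln(u-x)\big)\ \ge\ \theta x\ln\frac ux .$$
Being closed, each of them crosses the cut in both directions. Since an arc carries weight at most 1, both bounds follow. □

Fix a vertex $o\in U$. For $W\subseteq A$, a *$W$-walk* is a walk inside $U$, possibly empty, whose labels are distinct and belong to $W$. Let $X(W)$ be the set of vertices reached from $o$ by a $W$-walk. Let $Y(W)$ be the set of vertices from which a $W$-walk reaches $o$. In the next proof, the distinction between used and unused labels comes from [1], and the differentiation is as in [11].

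**Lemma 2** *If $W$ is a $p$-sample, then $\Pr[\,|X(W)|\le2u/3\,]\le16\Lambda/(p\kappa)$. The same holds for $Y(W)$.*

*Proof* Define $\varphi(s)=-\ln(1+\ln(u/s))$ for $s\in[1,u]$, and let $f(W)=\varphi(|X(W)|)$. The function $f$ is nondecreasing under inclusion and takes values in $[-\ln(1+\ln u),0]$.

Call $W$ *bad* if $x=|X(W)|\le2u/3$, and fix a bad $W$. Let $d_e\le x$ be the number of arcs labeled $e$ from $X(W)$ to $U\setminus X(W)$. There are two cases.

- If $e\notin W$, each of these arcs extends a $W$-walk from $o$. Hence $|X(W\cup\{e\})|\ge x+d_e$.
- If $e\in W$, none of their tails lies in $X(W\setminus\{e\})$, since otherwise the corresponding head would lie in $X(W)$. Hence $|X(W\setminus\{e\})|\le x-d_e$.

The function $1/\varphi'(s)=s(1+\ln(u/s))$ is increasing on $[1,u]$. Moreover $\ln(u/x)\ge\ln(3/2)>1/3$. Thus, for $1\le s\le\min\{2x,u\}$,
$$1/\varphi'(s)\le2x\big(1+\ln(u/x)\big)\le8x\ln(u/x).$$
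In both cases we obtain $f(W\cup\{e\})-f(W\setminus\{e\})\ge d_e/(8x\ln(u/x))$. By Lemma 1,
$$\sum_{e\in A}\big(f(W\cup\{e\})-f(W\setminus\{e\})\big)\ge\theta/8\qquad\text{for every bad }W. \tag{5}$$
For every other $W$ the sum is nonnegative.

Let $\mathbb E_\tau$ and $\Pr_\tau$ refer to a $\tau$-sample. The expectation of $f$ is multilinear in the inclusion probabilities of the elements. Therefore $\frac{d}{d\tau}\mathbb E_\tau f$ is the expectation of the sum in (5); this is the Margulis–Russo formula. Subsets of bad sets are bad, so for $\tau\le p$,
$$\frac d{d\tau}\mathbb E_\tau f\ \ge\ \frac\theta8\Pr\nolimits_\tau[W\text{ is bad}]\ \ge\ \frac\theta8\Pr\nolimits_p[W\text{ is bad}].$$
Integrating over $[0,p]$ and using $u\le4C$ gives
$$\Pr\nolimits_p[W\text{ is bad}]\le\frac{8\ln(1+\ln u)}{\theta p}\le\frac{16\Lambda}{p\kappa}.$$
The statement for $Y(W)$ follows by reversing all arcs. □

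*Proof of Theorem 1* Assign each element of the sample to $W_1$ or $W_2$ by a fair coin. These sets are disjoint, and each is a $(p/2)$-sample. By Lemma 2, with probability at least $1-64\Lambda/(p\kappa)$ both $X(W_1)$ and $Y(W_2)$ have more than $2u/3$ vertices.

In that case they share at least two vertices. Indeed, both equal $U$ if $u=2$, and they share more than $u/3\ge1$ vertices otherwise. Let $g\ne o$ be a common vertex. A $W_1$-walk from $o$ to $g$, followed by a $W_2$-walk from $g$ to $o$, is a nonempty closed walk with distinct labels. The values of these labels add up to zero. □

### 3.2 From columns to chains

**Lemma 3** *Let $J$ be admissible, and let $k$ be an integer with $1\le k\le\kappa(J)/(256\Lambda)$. Give each element of $I\cup J$ one of $k$ colors, independently and uniformly. With probability at least $1/2$, there are at least $k/2$ monochromatic chains of distinct colors such that the rest of $I\cup J$ has weight at most its capacity.*

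*Proof* Take an optimal solution $y$ of (1)–(4). Make constraints (2) tight by moving weight from columns containing an overcovered item to the same columns without that item. Make constraints (3) tight by adding columns that consist of one empty bin. Neither step changes (1), so now $\sum_ly^l=\kappa(J)$.

Let $\sigma_l$ be the unused capacity of column $l$, and let $\sigma=q(J)-w(I)$. Since all constraints are tight, $\sum_l\sigma_ly^l=\sigma$.

Let $A$ consist of the bins of $J$, valued at their capacities, the items, valued at $-w_i$, and $\sigma$ dummy elements of value $-1$. A column $l$ with $y^l>0$ yields a random balanced sequence, formed by:

- the items of the column;
- $v^l_t$ uniform draws, with replacement, from $J\cap B_t$, for each type $t$;
- $\sigma_l$ uniform draws, with replacement, from the dummies.

Distribute the weight $y^l$ among the outcomes according to their probabilities. The weighted number of occurrences of each element is exactly 1. We thus have a fractional family of value $\kappa(J)$.

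Color the dummies at random too. Each color class is a $(1/k)$-sample, so by Theorem 1 it lacks a nonempty zero-sum subset with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ at least $k/2$ classes contain such a subset. Choose one subset from each of these classes.

Each chosen subset contains a bin, since only bins have positive values. Deleting its dummies leaves a chain whose unused capacity is the number of deleted dummies. Together these chains waste at most $\sigma$ units, so the remaining bins can hold the remaining items. □

**Theorem 2** *For every admissible set $J$ of $m$ bins we have $\nu(J)\ge\kappa(J)/(768\Lambda)$. Equivalently,*
$$F^*(J)\ \le\ m-\frac{m-F_{LP}(J)}{768\Lambda}. \tag{6}$$

*Proof* Let $k=\lfloor\kappa(J)/(256\Lambda)\rfloor$. If $k\ge1$, take the chains of Lemma 3 and merge the rest of $I\cup J$ into one of them. If $k=0$, take the single chain $I\cup J$. The number of chains is at least $\max\{1,k/2\}\ge(k+1)/3\ge\kappa(J)/(768\Lambda)$. Observation 1 gives (6). □

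## 4 Algorithm

The coloring in Lemma 3 depends neither on the fractional solution nor on the choice of $J$. We can therefore color first and select the bins afterwards, without solving the relaxation.

**Theorem 3** *A randomized algorithm, running in time polynomial in $C$ and in the input length, returns a list of packings with the following property. With probability at least $1-2^{-|B|}$, for every admissible set $J$ of $m$ bins the list contains a packing of cost at most $c(J)$ with at most $m-\kappa(J)/(768\Lambda)$ fragmentations.*

*Proof* For each $k=1,\dots,|B|$, draw $2|B|$ independent random colorings of $I\cup B$ with $k$ colors. For each coloring and all $0\le h\le m\le|B|$, we compute a cheapest set $J'$ of $m$ bins, if there is one, such that $I\cup J'$ splits into:

- $h$ monochromatic chains of distinct colors;
- a possibly empty remainder whose weight is at most its capacity.

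This is done by dynamic programming, scanning the elements color by color. An item joins either the chain of the current color or the remainder. A bin joins one of the two or is discarded. A state records:

- the number of selected bins and the number of completed chains;
- whether the current chain has a bin;
- the capacity minus the weight of the current chain, and the same balance for the remainder.

For each state we keep the least cost. At the end of a color we require the balance of the current chain to be nonnegative. We count this chain if it has a bin; otherwise it is empty. We then start a new one. At the end of the scan we require the balance of the remainder to be nonnegative. There are $O(|B|^2(|I|+|B|)^2C^2)$ states for each element.

For each solution found, merge the remainder into one of the chains, or take it as the only chain if $h=0$. Then NF$_f$ gives a packing with at most $m-\max\{1,h\}$ fragmentations, which we add to the list.

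Fix $J$ and let $k=\lfloor\kappa(J)/(256\Lambda)\rfloor\le|B|$. If $k=0$, then $J$ is a candidate for $h=0$ under every coloring. Otherwise, by Lemma 3, each coloring with $k$ colors makes $J$ a candidate for some $h\ge k/2$ with probability at least $1/2$. In both cases the count in the proof of Theorem 2 gives the required packing. The failure probability is at most $4^{-|B|}$ for each of the at most $2^{|B|}$ sets $J$. □

Taking $J=B$, we obtain an $O(\log C\log\log C)$-approximation of the maximum number of chains, and in particular of Maximum Zero-Sum Partition.

For the VCSBF the guarantee is bicriteria. If an optimal solution opens $m$ bins, we obtain a packing of at most the optimal cost with at most $m-(m-\mathscr F)/(768\Lambda)$ fragmentations. This may exceed $\mathscr F$. The next section shows that a loss of nearly this size is unavoidable already for $\mathscr F=0$.

## 5 Worst-case analysis

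In this section $J=B$, and we drop $J$ from the notation. All our instances are *tight*, meaning that $w(I)=q(B)$. In a partition of a tight instance, every chain is exactly full. We may use heterogeneous bins in the constructions, for the following reason.

**Observation 2** *Let $C>w(I)$ be an integer. A tight instance can be turned into a tight instance with the same number of bins, all of capacity $C$, and with all weights below $C$. The transformation preserves $F^*$, and it preserves the property $F_{LP}=0$.*

*Proof* For each bin $j$, of capacity $q_j$, add a filler item of weight $C-q_j$. Then raise all capacities to $C$. Adding the fillers turns an old partition into a new one with as many chains.

Conversely, consider an exactly full new chain with $s$ bins. Let it contain the old items $S$ and the fillers of the old bins $K$. Then $w(S)-q(K)=(s-|K|)C$. The left side has absolute value below $C$, so $|K|=s\ge1$ and $S\cup K$ is an old chain. Hence $\nu$ and $F^*$ are unchanged.

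A fractional solution of value zero uses only columns with one bin, and by tightness it satisfies (3) with equality. Adding to each column the filler of a uniformly chosen bin of its type gives a solution of value zero for the new instance. □

### 5.1 Encoding graphs with small numbers

Let $H=(V,E)$ be a simple graph with $V=\{1,\dots,N\}$, $N\ge2$, and independence number $\alpha(H)$. We start from the classical observation that vertices are independent exactly when their sets of incident edges are disjoint. The difficulty is to encode these sets with few digits.

Give each edge a positive integer label $a_e$, and let $s_v=\sum_{e\ni v}a_e$. We call the labeling *$r$-rigid* if, for all $R\subseteq V$ with $|R|\le r$ and all $E'\subseteq E$, the equation
$$\sum_{e\in E'}a_e=\sum_{v\in R}s_v \tag{7}$$
implies that $R$ is independent and that $E'$ is the set of edges meeting $R$.

**Lemma 4** *Let $1\le r\le N$. In time polynomial in $N$ one can construct:*

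1. *an $N$-rigid labeling whose labels have $O(N\log N)$ bits;*
2. *an $r$-rigid labeling whose labels have $O(r^3\log N)$ bits;*
3. *a random labeling whose labels have $O(r\log^2N)$ bits, and which is $r$-rigid with probability at least $1-1/(N-1)$.*

*Proof* In each case we choose nonzero vectors $b_e\in\{0,\dots,M\}^D$, and we let $a_e$ be the integer with digits $b_e$ in base $N^2M$. The labels then have $O(D\log(NM))$ bits.

Suppose that (7) holds, and put $h_e=\mathbf 1[e\in E']-|e\cap R|$. Then $\sum_eh_ea_e=0$. Every coordinate of $\sum_eh_eb_e$ has absolute value at most $2|E|M$, which is smaller than the base. Therefore
$$\sum_{e\in E}h_eb_e=0. \tag{8}$$
Moreover, $h_e\le0$ if $e$ meets $R$, and $h_e\ge0$ otherwise. Rigidity follows once we show that $h=0$.

*Case 1.* Let $b_e\in\{0,1\}^V$ be the incidence vector of $e$. For $v\in R$, coordinate $v$ of (8) is a sum of nonpositive terms, so $h_e=0$ on the edges meeting $R$. All remaining terms of (8) are nonnegative, so they vanish too.

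*Case 2.* We argue as in the usual proof that cyclic polytopes are neighborly. For $e=\{u,v\}$ with $u<v$, let $b_e=(u^iv^j)_{0\le i,j\le2r}$. Thus $D=(2r+1)^2$ and $M=N^{4r}$. With $P(x)=\prod_{v\in R}(x-v)^2$, equation (8) gives
$$\sum_{e=\{u,v\}\in E}h_eP(u)P(v)=0.$$
The edges meeting $R$ contribute zero, and every other edge has $P(u)P(v)>0$. Hence $h_e=0$ on the edges missing $R$. The coordinate $i=j=0$ gives $\sum_eh_e=0$, so $h=0$.

*Case 3.* Let $d=\lceil2\log_2N\rceil$, and arrange $D=2^{25}rd$ coordinates in $d$ rows of equal length. For each vertex $v$, let $\mathcal N(v)$ contain one random coordinate from each row, all choices being uniform and independent. Write $\mathcal N(X)=\bigcup_{v\in X}\mathcal N(v)$.

Consider a set $X$ of $x\le2r$ vertices. Each of its $dx$ choices repeats an earlier one with conditional probability at most $2^{-24}$. More than $dx/12$ repetitions thus occur with probability at most $2^{dx}2^{-2dx}\le N^{-2x}$. Summing over all such sets, with probability at least $1-1/(N-1)$ we have
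$$|\mathcal N(X)|\ge\tfrac{11}{12}\,d\,|X|\qquad\text{whenever }|X|\le2r. \tag{9}$$

Assume (9). For $e=\{u,v\}$, let $b_e$ be the sum of the incidence vectors of $\mathcal N(u)$ and $\mathcal N(v)$, so that $M=2$. Put $\zeta_v=\sum_{e\ni v}h_e$ and $Z(X)=\sum_{v\in X}|\zeta_v|$. Equation (8) becomes
$$\sum_{v:\ j\in\mathcal N(v)}\zeta_v=0\qquad\text{for every coordinate }j. \tag{10}$$
Summing over $j$ gives $\sum_eh_e=0$. So the sum of $|h_e|$ over the edges meeting $R$ equals the sum over the other edges. Call this common value $\eta$. Then
$$Z(R)\ge\eta,\qquad Z(V)\le4\eta.$$

It now suffices to prove $Z(R)\le Z(V)/5$, which forces $\eta=0$. This is the null space property of expanders [2], and we include its proof.

Sort the vertices by nonincreasing $|\zeta_v|$. Cut the list into blocks $X_0,X_1,\dots$ of size $r$, the last one possibly smaller. For $j\in\mathcal N(X_0)$, let $\mu_j=\max\{|\zeta_v|:v\in X_0,\ j\in\mathcal N(v)\}$. By (9),
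$$\sum_{j\in\mathcal N(X_0)}\mu_j=\int_0^\infty\big|\mathcal N(\{v\in X_0:|\zeta_v|>\tau\})\big|\,d\tau\ \ge\ \tfrac{11}{12}\,d\,Z(X_0).$$
For $i\ge1$, inequality (9) also gives
$$\sum_{v\in X_i}|\mathcal N(v)\cap\mathcal N(X_0)|\ \le\ d\,|X_0\cup X_i|-|\mathcal N(X_0\cup X_i)|\ \le\ dr/6,$$
and every $v\in X_i$ satisfies $|\zeta_v|\le Z(X_{i-1})/r$.

By (10), $2\mu_j\le\sum_{v:\,j\in\mathcal N(v)}|\zeta_v|$. Summing over $j\in\mathcal N(X_0)$, we obtain
$$\tfrac{11}6\,d\,Z(X_0)\le d\,Z(X_0)+\tfrac16\,d\,Z(V).$$
Hence $Z(R)\le Z(X_0)\le Z(V)/5$. □

Given a labeling, let $a(E)=\sum_ea_e$ and $Q=2a(E)+1$. The *core* with $k$ bins consists of:

- an item of weight $a_e$ for each edge $e$;
- an item of weight $Q-s_v$ for each vertex $v$;
- $k$ bins of capacity $Q$.

The *star* of $v$ is formed by the item of $v$ and the items of its incident edges. It has weight exactly $Q$.

**Lemma 5** *Suppose that the labeling is $r$-rigid, and that a tight instance consists of the core and of $g$ further items or bins. Then $\nu\le\alpha(H)+\lfloor k/(r+1)\rfloor+g$.*

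*Proof* Fix a partition into chains. At most $g$ chains contain something outside the core. At most $\lfloor k/(r+1)\rfloor$ of the others have more than $r$ bins.

Consider a remaining chain, with $j\le r$ bins, vertex items $R$ and edge items $E'$. It is exactly full, so
$$\sum_{e\in E'}a_e-\sum_{v\in R}s_v=(j-|R|)\,Q.$$
The left side has absolute value at most $2a(E)<Q$. Thus $|R|=j\ge1$ and (7) holds. By rigidity, the chain contains the whole star of each vertex in $R$.

Choose one such vertex from each remaining chain. Their stars are disjoint, so the chosen vertices are independent. Hence there are at most $\alpha(H)$ remaining chains. □

### 5.2 Quality of the relaxation

**Theorem 4** *For every sufficiently large $C$ there is an instance with $m=\Omega(\log C/\log\log C)$ identical bins of capacity $C$, and with all weights below $C$, such that $F_{LP}=0$ and $F^*\ge m-6$. In particular $\kappa/\nu=\Omega(\log C/\log\log C)$.*

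*Proof* Let $m\ge3$. Take the complete graph on $N=2m-4$ vertices with the first labeling of Lemma 4, and build the core with $k=N/2$ bins. The vertex items have total weight $G=NQ-2a(E)$, which is even. Add two bins of capacity $G$ and three items of weight $G/2$. The total weight and the total capacity both equal $a(E)+5G/2$.

Give weight $1/2$ to each of the following columns:

- each of the $N$ stars, in a bin of capacity $Q$;
- the set of all vertex items, in a bin of capacity $G$;
- each of the three pairs of added items, in a bin of capacity $G$.

Every item lies in exactly two of these columns. They use $N/2$ bins of capacity $Q$ and two bins of capacity $G$. Hence $F_{LP}=0$. On the other hand, Lemma 5 gives $\nu\le1+0+5=6$.

The total weight is $2^{O(m\log m)}$, so it is below $C$ for some $m=\Omega(\log C/\log\log C)$. Observation 2 completes the proof. □

This solution uses only columns with one bin and no repeated item. It therefore remains feasible when chains are limited to $\mathscr F+1$ bins, as in the pricing problem of [4].

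### 5.3 Computational complexity

We use Zuckerman's theorem [18] in its gap form. For every $\varepsilon>0$, it is NP-hard to distinguish graphs on $N$ vertices with $\alpha(H)\ge N^{1-\varepsilon}$ from those with $\alpha(H)\le N^\varepsilon$.

**Theorem 5** *The following statements hold for instances with $m$ identical bins of capacity $C$ and with all weights below $C$.*

1. *For every $\varepsilon>0$ there is a constant $\gamma$ such that it is NP-hard to distinguish $F^*=0$ from $F^*\ge(1-\varepsilon)m$, even if $C\le m^\gamma$.*
2. *Let $\rho(C)=o(\log C/(\log\log C)^2)$ be a positive function. Suppose that a randomized algorithm, polynomial in $C$ and in the input length, finds with probability at least $1/2$ a packing with at most $m-m/\rho(C)$ fragmentations whenever $F^*=0$. Then $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{n^\delta})$ for every $\delta>0$.*

*Proof* Let $H$ satisfy either $\alpha(H)\ge N^{3/4}$ or $\alpha(H)\le N^{1/4}$, with $N$ large. Let $k=\lceil N^{3/4}\rceil<N$, and take an $r$-rigid labeling with $r\le\sqrt N$. To the core with $k$ bins, add one bin of capacity $(N-k)Q-a(E)>0$. The resulting instance is tight and has $m=k+1$ bins.

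If $\alpha(H)\ge N^{3/4}$, the stars of $k$ independent vertices fill the bins of capacity $Q$. The other items fill the last bin, so $F^*=0$.

If $\alpha(H)\le N^{1/4}$, Lemma 5 gives $\nu\le N^{1/4}+k/r+1\le3k/r$. Therefore
$$F^*\ge(1-3/r)\,m. \tag{11}$$
By Observation 2, both conclusions carry over to identical bins of any capacity $C>NQ$.

For the first statement, take $r=\lceil3/\varepsilon\rceil$, the second labeling of Lemma 4, and $C=NQ+1$. Then $C=N^{O(r^3)}$. This is polynomial in $m$, because $N\le m^2$.

For the second statement, fix $0<\beta<1/2$. Take $r=\lfloor N^\beta\rfloor$ and the third labeling of Lemma 4. We can choose $C>NQ$ with $\log C=\Theta(r\log^2N)$. Then $\log C/(\log\log C)^2=O(r/\beta^2)$, so $\rho(C)<r/3$ for large $N$.

Run the assumed algorithm twice, stopping it at its time bound. Accept if it returns a packing with at most $m-m/\rho(C)$ fragmentations. A graph of the first kind is accepted with probability at least $3/4$. By (11), a graph of the second kind is accepted only if the labeling is not rigid, which has probability at most $1/(N-1)$.

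The running time is $2^{O(N^\beta\log^2N)}$. Every problem in NP reduces to the gap problem with $N$ polynomial in its input length $n$. Since $\beta$ can be taken arbitrarily small, the inclusion follows. □

These instances are tight. Hence the hardness of approximating $\nu$ applies to Maximum Zero-Sum Partition as well.

## 6 Conclusions

We studied item fragmentation when no spare bin is available and the weights and capacities are integers at most $C$. The worst ratio between the fractional and the integer number of chains lies between $\Omega(\log C/\log\log C)$ and $O(\log C\log\log C)$. Unless NP has randomized subexponential algorithms, the best ratio attainable in randomized pseudo-polynomial time is also $(\log C)^{1+o(1)}$. The upper bounds allow heterogeneous bins, while the lower bounds need only identical ones.

These are worst-case results, and we have not optimized the constants. It remains open to determine the exact powers of $\log\log C$ and to derandomize Theorem 3.
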